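# Distributed Adaptive Optimization: Which Edges Must Adapt?

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper determines which edges of a strongly connected digraph must carry adaptive gains in the saddle-point-like dynamics for distributed optimization, when the gradient gain and the coupling of the auxiliary variables are fixed. The local costs have Lipschitz gradients and may be non-convex. We prove that a set of adaptive edges can solve, with convergent gains and in every dimension, all such problems whose sum is strictly convex and has a minimizer, if and only if it forms a strongly connected spanning subgraph. Necessity holds for every adaptive law and for gains of either sign. Sufficiency is attained by a local law that adapts and balances the gains simultaneously. In particular, a directed spanning tree never suffices, contrary to a published convergence theorem.**

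***Index Terms*—Distributed optimization, adaptive coupling gains, directed spanning trees, weight balancing.**

## I. Introduction

In distributed optimization, $N$ agents exchange information with their neighbors in order to solve

$$\min_{z\in\mathbb R^n}F(z)\triangleq\sum_{i=1}^N f_i(z),\tag{1}$$

where $f_i$ is known only to agent $i$ [1]. A standard continuous-time method is the saddle-point dynamics of [2], [3]. On digraphs, the coupling gain in [3] is selected from the Laplacian spectrum and the Lipschitz constants of the gradients, which the agents may not know.

Adaptive gains are meant to remove this requirement. They have been studied for primal-dual dynamics in [4], and for digraphs with non-convex local costs in [5], [6]. The last two designs adapt the gains on all edges. Moreover, [5] uses the left null vector of the Laplacian, and [6] estimates it with an $N$-dimensional variable at each agent.

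For synchronization, it is enough to adapt the $N-1$ edges of a directed spanning tree (DST) [7]. Yue, Baldi, Cao, and De Schutter [8] brought this idea to problem (1). Their Theorem 1 states that, on any balanced strongly connected digraph and for any DST, the estimates converge to the minimizer and the tree gains converge to finite values. A fractional-order version has since been developed [9]. This suggests a question that, to our knowledge, has not been considered: *for which sets of edges is adaptation enough?*

We answer it for the dynamics of [8], with Lipschitz gradients, convergent gains, and arbitrary dimension $n$. The adaptive edges must form a strongly connected spanning subgraph, and every such subgraph works (Theorem 3). The least number of adaptive edges therefore lies between $N$ and $2N-2$.

For sufficiency, we give a law that uses one extra scalar per agent. It applies to unbalanced digraphs without eigenvector information, a preliminary balancing phase, or reversal of edges. For necessity, we construct costs for which the limit gains of any successful law must couple the whole network strongly and almost evenly.

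These costs satisfy the assumptions of [8]. It follows that [8, Theorem 1] fails on every balanced strongly connected digraph and for every DST: the gains are unbounded for almost every initial condition. We also show that large tree gains prevent convergence for some strongly convex local costs, whenever some other agent is not an in-neighbor of the root. The weight-balancing theorems of [8] are not affected. Methods that adapt the step size, such as [10], are outside the model considered here.

## II. Preliminaries and Problem Setup

### A. Notations

The vector of $N$ ones is $\mathbf 1$, its orthogonal complement is $\mathbf 1^\perp$, and $\mathbf e_i$ is the $i$-th unit vector. We set $J=\mathbf 1\mathbf 1^T/N$ and $P=I-J$. The symbol $\|\cdot\|$ is the Euclidean norm for vectors and the Frobenius norm for matrices. The spectral norm and the maximum absolute row sum are $\|\cdot\|_2$ and $\|\cdot\|_\infty$. We write $M_{SS'}$ for the submatrix of $M$ with rows in $S$ and columns in $S'$. A term $O(r)$ has norm at most a constant times $r$.

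### B. Graph Theory and Technical Lemmas

Let $\mathcal G(\mathcal V,\mathcal E,\mathcal W)$ be a weighted digraph without loops on $\mathcal V=\{1,\dots,N\}$, $N\ge2$. The edge from $j$ to $i$ is written $e_{ji}$. The entry $w_{ij}$ of $\mathcal W$ is positive if $e_{ji}\in\mathcal E$ and zero otherwise. The Laplacian and the out-degree Laplacian are

$$\mathcal L=\operatorname{diag}(\mathcal W\mathbf 1)-\mathcal W,\qquad \mathcal C=\operatorname{diag}(\mathcal W^T\mathbf 1)-\mathcal W.$$

Thus $\mathcal L\mathbf 1=0$ and $\mathbf 1^T\mathcal C=0$. The digraph is *balanced* if $\mathcal L=\mathcal C$. A DST is a spanning tree whose edges point away from a root, which we label 1. In a DST, node $i\ne1$ has parent $i'$ and depth $D_i$.

*Lemma 1 (see [11, Ch. 1]):* Let $\mathcal G$ be strongly connected.

1) There is a vector $\pi$ with positive entries such that $\mathcal C\pi=0$ and $\mathbf 1^T\pi=1$. The restriction of $-\mathcal C$ to $\mathbf 1^\perp$ is Hurwitz. In particular, $e^{-\mathcal Ct}$ is bounded for $t\ge0$.
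2) If $\mathcal G$ is balanced, there is $\lambda>0$ with $v^T\mathcal Lv\ge\lambda\|v\|^2$ for all $v\in\mathbf 1^\perp$.

The next lemma is the usual construction behind Chetaev's instability theorem [12].

*Lemma 2:* If a real matrix $\Lambda$ has an eigenvalue $\zeta$ with positive real part, then there are $\delta>0$ and a real symmetric $\Omega$ with a positive eigenvalue such that $\Lambda^T\Omega+\Omega\Lambda=2\delta\Omega+I$.

*Proof.* Choose $\delta\in(0,\operatorname{Re}\zeta)$ such that no two eigenvalues of $\Lambda-\delta I$, equal or distinct, sum to zero. The Lyapunov equation then has a unique solution, which is real and symmetric. An eigenvector $v$ for $\zeta$ satisfies $2(\operatorname{Re}\zeta-\delta)v^*\Omega v=\|v\|^2>0$. ■

The necessity proof rests on the fact that finitely many sign conditions can force the inverse of a matrix to be close to $J$.

*Lemma 3:* For every $N\ge2$ and $\varepsilon>0$, there is a finite set $\mathcal H\subset\{h\in\mathbb R^N:\mathbf 1^Th>0\}$ with the following property. If $M\in\mathbb R^{N\times N}$ satisfies $M\mathbf 1=\mathbf 1$ and

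$$\det(M+\operatorname{diag}(h))\ge0\quad\text{for all }h\in\mathcal H,$$

then $M$ is invertible and $\|M^{-1}-J\|_2\le\varepsilon$.

*Proof.* The proof is given in the Appendix. ■

### C. Problem Setup

The following two assumptions are in force throughout.

*Assumption 1:* Each $f_i$ has a globally Lipschitz gradient, and $F$ is bounded below.

*Assumption 2:* Every node of $\mathcal G$ is reachable from every other node.

Fix a set $\mathcal E_a\subseteq\mathcal E$ of adaptive edges. A *gain signal on* $\mathcal E_a$ is a family of continuous functions $\alpha_{ij}:[0,\infty)\to\mathbb R$ with $\alpha_{ij}\equiv w_{ij}$ whenever $e_{ji}\notin\mathcal E_a$. For a fixed $\gamma_1>0$, agent $i$ updates its estimate $x_i\in\mathbb R^n$ and its auxiliary variable $y_i\in\mathbb R^n$ by

$$\begin{aligned}\dot x_i&=-\gamma_1\nabla f_i(x_i)-\sum_j\alpha_{ij}(t)(x_i-x_j)-\sum_j\mathcal C_{ij}y_j,\\ \dot y_i&=\sum_j\alpha_{ij}(t)(x_i-x_j).\end{aligned}\tag{2}$$

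On a balanced digraph, this is exactly [8, Eqn. (4)]. On an unbalanced digraph, agent $i$ uses its own total out-weight, as it does in the balancing stage of [8].

Let $X,Y,G(X)\in\mathbb R^{N\times n}$ have rows $x_i^T$, $y_i^T$, $\nabla f_i(x_i)^T$, and let $A(t)$ be the Laplacian of the weights $\alpha_{ij}(t)$. Then $A(t)\mathbf 1=0$, and (2) becomes

$$\dot X=-\gamma_1G(X)-A(t)X-\mathcal CY,\qquad\dot Y=A(t)X.\tag{3}$$

*Definition 1:* Let $F$ be strictly convex with minimizer $z^*$. A gain signal is *successful* from $(X(0),Y(0))$ if all gains converge to finite limits and $x_i(t)\to z^*$ for all $i$. The set $\mathcal E_a$ is *sufficient* if a successful gain signal on $\mathcal E_a$ exists for every $n$, all such costs, and every initial condition.

*Remark 1:* Success is the conclusion of [8, Theorem 1]. In Definition 1, the gain signal may be chosen with full knowledge of the digraph, the costs, and the initial condition. An insufficient set is therefore insufficient for every adaptive law that generates continuous gains, including centralized laws.

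## III. Simultaneous Adaptation and Weight-Balancing

Suppose that $(\mathcal V,\mathcal E_a)$ is strongly connected. In this subgraph, let $\mathcal N^a_i$ be the set of in-neighbors of $i$, and let $d_i^a$ be its number of out-neighbors. Each agent keeps and broadcasts a scalar $\kappa_i$, with $\kappa_i(0)\ge0$. For $\gamma_2,\gamma_3>0$, consider the law

$$\alpha_{ij}=w_{ij}+\kappa_j,\qquad e_{ji}\in\mathcal E_a,\tag{4a}$$

$$\dot\kappa_i=\gamma_2m_i+\gamma_3\Big(\sum_{j\in\mathcal N_i^a}\kappa_j-d_i^a\kappa_i\Big),\qquad m_i=\min\Big\{1,\sum_{j\in\mathcal N_i^a}\|x_i-x_j\|^2\Big\}.\tag{4b}$$

The first term of (4b) creates gain where the agents disagree. The second is proportional to the imbalance of the added weights at node $i$, and it redistributes that gain. The saturation in $m_i$ keeps the imbalance bounded, however large the gains become.

*Remark 2:* The second term is a continuous-time form of the balancing iterations in [13], [14]; in [14], balancing runs alongside a subgradient method. Coordination of locally adapted step sizes by a tracking protocol appears in [15]. The argument below that a monotone gain cannot diverge is classical in high-gain adaptive control [16].

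Denote the average estimate by $\xi=X^T\mathbf 1/N$ and the disagreement by $\tilde X=PX$.

*Lemma 4:* Suppose that $A(t)=s(t)\mathcal L_0+R(t)$ in (3), where $\mathcal L_0$ is the Laplacian of a balanced strongly connected digraph, $s\ge0$ is continuous, and $R$ is bounded.

1) If $s(t)\to\infty$, then $\tilde X$ is square integrable.
2) If $s$ is bounded and $m\triangleq\min\{1,\|\tilde X\|^2\}$ is integrable, then $\tilde X$ and $\nabla F(\xi)$ are square integrable and tend to zero. If, in addition, $F$ is strictly convex with minimizer $z^*$, then $x_i\to z^*$ for all $i$.

*Proof.* After scaling the costs, we may take $\gamma_1=1$. Define

$$g=\nabla F(\xi)/N,\qquad U=PG(JX)+\mathcal C(Y+\tilde X).$$

We have $AX=A\tilde X$, $J\mathcal L_0=J\mathcal C=0$, and $G(X)-G(JX)=O(\|\tilde X\|)$. Hence (3) gives

$$\dot\xi=-g+O(\|\tilde X\|),\quad \dot{\tilde X}=-s\mathcal L_0\tilde X-U+O(\|\tilde X\|),\quad \dot Y=s\mathcal L_0\tilde X+O(\|\tilde X\|),\tag{5}$$

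with constants independent of $s$. The terms containing $s$ cancel in $\dot Y+\dot{\tilde X}$. Also, $G(JX)$ is locally Lipschitz in time, with derivative $O(\|\dot\xi\|)$. Thus, almost everywhere,

$$\dot U=-\mathcal CU+O(\|g\|+\|\tilde X\|).$$

The columns of $U$ lie in $\mathbf 1^\perp$. By Lemma 1, there is a positive definite quadratic form $\Theta$ on such matrices whose derivative along $\dot U=-\mathcal CU$ is $-2\|U\|^2$. Let $\lambda$ be the constant of Lemma 1 for $\mathcal L_0$. By Young's inequality, there is $c>0$ such that

$$\begin{aligned}\tfrac{d}{dt}F(\xi)&\le-\|g\|^2+c\|\tilde X\|^2,\\ \tfrac{d}{dt}\Theta(U)&\le-\|U\|^2+c\|g\|^2+c\|\tilde X\|^2,\\ \tfrac{d}{dt}\|\tilde X\|^2&\le(c-2\lambda s)\|\tilde X\|^2+2\|\tilde X\|\|U\|.\end{aligned}$$

Consider the nonnegative function

$$V=F(\xi)-\inf F+\frac{\Theta(U)}{2c}+\|\tilde X\|^2.$$

Using $2\|\tilde X\|\|U\|\le4c\|\tilde X\|^2+\|U\|^2/(4c)$ and setting $c_1=6c+1/2$, we obtain

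$$\dot V\le-\tfrac12\|g\|^2-\tfrac1{4c}\|U\|^2+(c_1-2\lambda s)\|\tilde X\|^2.\tag{6}$$

If $s\to\infty$, then eventually $\dot V\le-\|\tilde X\|^2$, which proves statement 1).

For statement 2), note that $\|\tilde X\|^2\le m(1+V)$. Hence $\dot V\le c_1m(1+V)$, and $V$ is bounded by Gronwall's inequality. Consequently, $\tilde X$ is square integrable, and so is $g$ by (6).

The quantities $\tilde X$, $U$, and $F(\xi)$ are bounded. So is $g$, because $\|\nabla F\|^2\le2\ell(F-\inf F)$ when $\nabla F$ is $\ell$-Lipschitz. By (5), $\tilde X$ and $g$ are uniformly continuous, so both tend to zero by Barbalat's lemma.

Finally, a strictly convex function with a minimizer has bounded sublevel sets and only one critical point. In that case $\xi\to z^*$. ■

We can now state the main result of this section.

*Theorem 1:* Let $(\mathcal V,\mathcal E_a)$ be strongly connected. For all $\gamma_1,\gamma_2,\gamma_3>0$, all $X(0),Y(0)$, and all $\kappa(0)\ge0$, the solution of (2), (4) exists for all $t\ge0$, and the following statements hold:

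1) The gains satisfy $\alpha_{ij}\ge w_{ij}$ and converge to finite limits.
2) For all $i,j$, the signals $x_i-x_j$ and $\nabla F(x_i)$ are square integrable and tend to zero.
3) If $F$ is strictly convex with minimizer $z^*$, then $x_i\to z^*$ for all $i$.

*Proof.* Let $\mathcal C_a$ be the out-degree Laplacian of $(\mathcal V,\mathcal E_a)$ with unit weights, and let $\pi$ be its null vector from Lemma 1. With $\mathbf m=(m_1,\dots,m_N)^T$, equation (4b) reads $\dot\kappa=-\gamma_3\mathcal C_a\kappa+\gamma_2\mathbf m$. The off-diagonal entries of $-\mathcal C_a$ are nonnegative, so $\kappa\ge0$.

The total $s=\mathbf 1^T\kappa$ satisfies $\dot s=\gamma_2\sum_im_i\in[0,\gamma_2N]$. Thus the gains are bounded on finite intervals, and the solution is global. The vector $\tilde\kappa=\kappa-s\pi\in\mathbf 1^\perp$ obeys

$$\dot{\tilde\kappa}=-\gamma_3\mathcal C_a\tilde\kappa+\gamma_2(I-\pi\mathbf 1^T)\mathbf m,\tag{7}$$

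so it is bounded by Lemma 1.

Give each $e_{ji}\in\mathcal E_a$ the weight $\pi_j$, and call the resulting Laplacian $\mathcal L_0$. These weights are balanced because $\mathcal C_a\pi=0$. By (4a), $A=s\mathcal L_0+R$ with $R$ bounded.

If the nondecreasing function $s$ were unbounded, Lemma 4 would make $\tilde X$ square integrable. Since $\dot s=O(\|\tilde X\|^2)$, this would bound $s$. Hence $s$ has a finite limit, and $\sum_im_i$ is integrable. By connectivity, there is $c_2>0$ with

$$\sum_im_i\ge\min\Big\{1,\sum_{e_{ji}\in\mathcal E_a}\|x_i-x_j\|^2\Big\}\ge c_2\min\{1,\|\tilde X\|^2\}.$$

Lemma 4 now gives statements 2) and 3). Since $\mathbf m\to0$, equation (7) gives $\tilde\kappa\to0$, which proves statement 1). ■

## IV. Necessity of Strong Connectivity

We first construct costs for which a single trajectory contains all solutions of a linear system, whatever the gains do. Let $\rho$ be the Huber function, equal to $\|z\|^2/2$ for $\|z\|\le1$ and to $\|z\|-1/2$ otherwise. For $h\in\mathbb R^N$ with mean $\bar h>0$, define

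$$f_i^h(z)=\frac1{\gamma_1}\Big(\frac{\bar h}2\|z\|^2+(h_i-\bar h)\rho(z)\Big),\qquad z\in\mathbb R^{2N}.\tag{8}$$

An initial condition is *nondegenerate* if the $2N\times2N$ matrix $\binom{X(0)}{Y(0)}$ is nonsingular. By *test costs* we mean finite sums of costs (8) acting on separate blocks of coordinates. Nondegeneracy is then required in each block. It holds for almost every initial condition.

*Remark 3:* The gradient $\nabla\rho(z)=z/\max\{1,\|z\|\}$ is bounded and Lipschitz. For test costs, $F$ is a positive definite quadratic form, so $z^*=0$. Moreover, $\nabla f_i(z)=\Upsilon z+\psi_i(z)$ with a common $\Upsilon>0$ and bounded $\psi_i$. Test costs therefore satisfy both Assumption 1 and [8, Assumption 1], although neither assumption implies the other. If all $h_i>0$, then each $f_i^h$ is strongly convex, because $\rho$ and $\|z\|^2/2-\rho$ are both convex.

With $H=\operatorname{diag}(h)$, consider the following linear system for $p,q\in\mathbb R^N$:

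$$\dot p=-Hp-A(t)p-\mathcal C(q-p),\qquad\dot q=-Hp-\mathcal C(q-p).\tag{9}$$

*Lemma 5:* Take the costs (8), a nondegenerate initial condition, and any gain signal. If $X(t)\to0$, then every solution of (9) grows at most linearly in $t$.

*Proof.* Along the trajectory, $\gamma_1G(X)=\hat H(t)X$, where $\hat H(t)$ is diagonal with entries

$$\bar h+\frac{h_i-\bar h}{\max\{1,\|x_i(t)\|\}}.$$

Thus all $2N$ columns of $\binom{X}{X+Y}$ solve the same linear system, namely (9) with $\hat H(t)$ in place of $H$. They are independent at $t=0$, and hence at all times.

Since $X\to0$, we have $\hat H(t)=H$ after some time $t_0$. On $[t_0,\infty)$, the columns form a basis of solutions of (9). Therefore $p\to0$ for every solution. Finally, $\dot q=-\mathcal Cq+(\mathcal C-H)p$ and $e^{-\mathcal Ct}$ is bounded, so $q$ grows at most linearly. ■

The next theorem restricts the limit gains even when all edges adapt.

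*Theorem 2:* Let $\varepsilon\in(0,1)$ and $\sigma\ge5\|\mathcal C\|_2$. There are test costs, in a dimension depending only on $N$ and $\varepsilon$, with the following property. If a gain signal on $\mathcal E$ is successful from a nondegenerate initial condition and $A_\infty=\lim A(t)$, then $I+A_\infty/\sigma$ is invertible and

$$\big\|(I+A_\infty/\sigma)^{-1}-J\big\|_2\le\varepsilon.\tag{10}$$

*Proof.* Take $\mathcal H$ from Lemma 3 with accuracy $\varepsilon/2$. Use one block with costs $f_i^{\sigma h}$ for each $h\in\mathcal H$. Every block obeys (3) with the same gain signal.

Fix $h\in\mathcal H$, and write (9) with $H=\sigma\operatorname{diag}(h)$ as $\dot u=\Lambda(t)u$. Then $\Lambda(t)$ has a limit $\Lambda$. Suppose that $\Lambda$ has an eigenvalue with positive real part, and take $\delta,\Omega$ from Lemma 2. For all large $t$,

$$\tfrac d{dt}u^T\Omega u\ge2\delta u^T\Omega u+\big(1-2\|\Omega\|_2\|\Lambda(t)-\Lambda\|_2\big)\|u\|^2\ge2\delta u^T\Omega u.$$

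A solution with $u^T\Omega u>0$ at such a time grows exponentially, contradicting Lemma 5.

The monic characteristic polynomial of $\Lambda$ is therefore positive on $(0,\infty)$. In the coordinates $(p,q-p)$, this polynomial is

$$\det\begin{pmatrix}\zeta I+H+A_\infty&\mathcal C\\-A_\infty&\zeta I\end{pmatrix}=\det\big(\zeta^2I+\zeta H+(\zeta I+\mathcal C)A_\infty\big).$$

Setting $\zeta=\sigma$ gives $\det(M+\operatorname{diag}(h))>0$, where

$$M=I+\sigma^{-2}(\sigma I+\mathcal C)A_\infty.$$

This holds for all $h\in\mathcal H$, and $M\mathbf 1=\mathbf 1$. By Lemma 3, $\Pi=M^{-1}$ exists and $\|\Pi-J\|_2\le\varepsilon/2$.

The identity $M\Pi=I$ gives $A_\infty\Pi/\sigma=\sigma(\sigma I+\mathcal C)^{-1}(I-\Pi)$, that is,

$$(I+A_\infty/\sigma)\Pi=I-\Delta,\qquad\Delta=\mathcal C(\sigma I+\mathcal C)^{-1}(I-\Pi).$$

Here $\|\Delta\|_2\le\frac14\cdot2=\frac12$ and $J\Delta=0$. Hence $I+A_\infty/\sigma$ is invertible and

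$$(I+A_\infty/\sigma)^{-1}-J=(\Pi-J)(I-\Delta)^{-1},$$

which proves (10). ■

*Remark 4:* If $v^TA_\infty=0$, then (10) gives $\|v-Jv\|\le\varepsilon\|v\|$. Thus every left null vector of $A_\infty$ is nearly parallel to $\mathbf 1$. In this sense the *adapted* gains must be nearly balanced, and balancing the digraph only before adaptation is not enough.

We now answer the question of Sect. I.

*Theorem 3:* A set $\mathcal E_a\subseteq\mathcal E$ is sufficient if and only if $(\mathcal V,\mathcal E_a)$ is strongly connected. Moreover, there is one choice of test costs, depending only on $\mathcal G$ and $\gamma_1$, for which no gain signal on any insufficient set is successful from any nondegenerate initial condition.

*Proof.* Sufficiency follows from Theorem 1. For necessity, take the costs of Theorem 2 with $\varepsilon=1/(2N)$ and $\sigma=17N\|\mathcal C\|_2$.

If $(\mathcal V,\mathcal E_a)$ is not strongly connected, then $\mathcal V$ splits into nonempty sets $S,S'$ with no adaptive edge from $S'$ to $S$. Suppose that a gain signal on $\mathcal E_a$ is successful from a nondegenerate initial condition. Let $B=I+A_\infty/\sigma$ and $T=B^{-1}$. By (10), $\|T\|_2\le2$ and every entry of $T$ is at least $1/(2N)$.

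The weights from $S'$ to $S$ are fixed, so $B_{SS'}=\mathcal C_{SS'}/\sigma$ and $\|B_{SS'}\|_2\le1/(17N)$. The rows of $BT=I$ indexed by $S$ give

$$B_{SS}T_{SS}=I-B_{SS'}T_{S'S},\qquad B_{SS}T_{SS'}=-B_{SS'}T_{S'S'}.$$

By the first identity, $B_{SS}$ is invertible and $\|B_{SS}^{-1}\|_2\le4$. The second then gives $\|T_{SS'}\|_2\le8/(17N)<1/(2N)$, a contradiction. ■

*Corollary 1:* The least size of a sufficient set lies between $N$ and $2N-2$. It equals $N$ if and only if $\mathcal G$ has a directed Hamiltonian cycle. In particular, computing it is NP-hard.

*Proof.* Every node of a strongly connected subgraph has an incoming and an outgoing edge. Such a spanning subgraph thus has at least $N$ edges, with equality exactly for a Hamiltonian cycle. The union of a DST and a spanning tree directed toward the same root gives the upper bound. Deciding Hamiltonicity is NP-complete [17]. ■

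## V. Adaptation along a Directed Spanning Tree

Let $\mathcal E_a$ be a DST. For $i\ne1$, write $a_i=\alpha_{ii'}$ and $\mu_i=x_{i'}-x_i$. The adaptive law of [8, Eqn. (5)] is

$$\dot a_i=\gamma_2\Big(\mu_i-\sum_{j:\,j'=i}\mu_j\Big)^T\mu_i.\tag{11}$$

*Theorem 4:* Take the test costs of Theorem 3. For every DST, every $\gamma_2>0$, all initial gains, and every nondegenerate $(X(0),Y(0))$, the gain vector of (2), (11) is unbounded on its maximal interval of existence.

*Proof.* Suppose that the gains are bounded. Then the solution is global. Let $\phi_i=(2N)^{D_i}$. If $j'=i\ne1$, then

$$\phi_i\mu_j^T\mu_i\le\frac{\phi_i}{2N}\|\mu_i\|^2+\frac{\phi_j}4\|\mu_j\|^2.$$

Each node has fewer than $N$ children and at most one parent. Therefore

$$\sum_{i\ne1}\phi_i\dot a_i\ge\frac{\gamma_2}4\sum_{i\ne1}\phi_i\|\mu_i\|^2.$$

It follows that all $\mu_i$, and hence $\tilde X$, are square integrable. By (11), the gains converge. Lemma 4 with $s=0$ and $R=A$ gives $X\to0$. The gain signal is thus successful, contradicting Theorem 3. ■

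*Remark 5:* In the proof of [8, Lemma 4], the Lyapunov function is shown to be nonincreasing only while the disagreement exceeds a threshold, and the function itself depends on that threshold. This does not control the gains while the disagreement is below the threshold.

One might accept unbounded gains, provided that the estimates converge. The next result excludes this for nonnegative gains, with explicit costs.

*Theorem 5:* Suppose that no adaptive edge enters node 1, as is the case for a DST. Let $d=\|\mathcal C\|_\infty$ and $h=17d\,(-1,2,\dots,2)^T$. For the costs (8), every nondegenerate initial condition, and every nonnegative gain signal on $\mathcal E_a$, the estimates do not all converge to $z^*$.

*Proof.* Take a solution of (9) that starts in the cone

$$|p_i|<p_1\ \ (i\ne1),\qquad|q_i|<4p_1\ \ (i\in\mathcal V).$$

On the closure of the cone, $|(\mathcal C(q-p))_i|\le5dp_1$ for all $i$, and $(Ap)_1=(\mathcal Lp)_1\le2dp_1$. Hence $\dot p_1\ge10dp_1$, so $p_1>0$ up to and including a first exit time.

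If $\pm p_i=p_1$ at that time for some $i\ne1$, then $\pm(Ap)_i\ge0$, because the gains are nonnegative. Thus $\pm\dot p_i\le-29dp_1<\dot p_1$. If $\pm q_i=4p_1$, then $\pm\dot q_i\le39dp_1<4\dot p_1$. Both cases are incompatible with a first exit.

The solution therefore stays in the cone, and $p_1$ grows exponentially. Lemma 5 completes the proof. ■

Failure is not confined to non-convex local costs. Large tree gains make all agents copy the root, while the gradients still return to the root through the fixed coupling $\mathcal C$. The resulting loop has the characteristic polynomial

$$\chi(\zeta)=\det\big(\zeta I+\mathcal C+(h-\mathcal C\mathbf 1)\mathbf e_1^T\big),\tag{12}$$

which depends on the tree only through its root.

*Theorem 6:* Let $\mathcal E_a$ be a DST, and take the costs (8).

1) If $\chi$ has a root with positive real part, then there is $a_0>0$ with the following property. For every nondegenerate initial condition and every gain signal with $\min_ia_i(t)\ge a_0$ for all large $t$, the estimates do not all converge to $z^*$.
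2) If some node $j\ne1$ is not an in-neighbor of the root in $\mathcal G$, then $\chi$ has such a root for some $h$ with positive entries. All local costs are then strongly convex.

*Proof.* 1) In (9), use the coordinates $u=(p_1,q)$ and $\omega_i=p_i-p_1$, so that $\omega_1=0$. Let $\beta=\max_{i\ne1}|\omega_i|/D_i$. Since the first row of $A(t)$ is constant,

$$\dot u=\Lambda u+O(\beta),\qquad\dot\omega_i=-a_i(t)(\omega_i-\omega_{i'})+O(\|u\|+\beta),$$

where the matrix $\Lambda$ and the implied constants do not depend on the gains.

When $\omega=0$, equation (9) gives $\dot p_1=\dot q_1$. The subspace $p_1=q_1$ is thus invariant under $\Lambda$. On this subspace, $\dot u=\Lambda u$ reads $\dot q=-\mathcal Cq-(h-\mathcal C\mathbf 1)q_1$. Hence the roots of $\chi$ are eigenvalues of $\Lambda$, and we may take $\delta,\Omega$ from Lemma 2.

An index attaining the maximum in $\beta$ satisfies $|\omega_i|-|\omega_{i'}|\ge\beta$. Therefore, for almost all large $t$,

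$$\tfrac d{dt}\beta^2\le-\frac{2a_0}N\beta^2+O\big(\beta(\|u\|+\beta)\big).$$

The function $W=u^T\Omega u-\beta^2$ then satisfies

$$\dot W\ge2\delta u^T\Omega u+\|u\|^2-c\beta(\|u\|+\beta)+\frac{2a_0}N\beta^2,$$

with $c>0$ independent of the gains. If $2a_0/N\ge c+c^2/4$, then $\dot W\ge2\delta W$. A solution with $\omega=0$ and $u^T\Omega u>0$ at a sufficiently late time grows exponentially, and Lemma 5 applies.

2) Let $r-1\ge2$ be the length of a shortest path from $j$ to 1, and take $h=\mathbf 1+b\,\mathbf e_j$ with $b>0$. By the rank-one determinant formula, $\chi=\chi_0+b\chi_1$, where $\chi_0$ is monic of degree $N$ and independent of $b$, and

$$\chi_1(\zeta)=\det(\zeta I+\mathcal C)\,\big[(\zeta I+\mathcal C)^{-1}\big]_{1j}.$$

The entry $[(-\mathcal C)^k]_{1j}$ is zero for $k<r-1$ and equals some $c_0>0$ for $k=r-1$. Expanding the inverse in powers of $1/\zeta$ shows that $\chi_1$ has leading term $c_0\zeta^{N-r}$. Consequently, coefficient by coefficient,

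$$b^{-N/r}\chi(b^{1/r}\zeta)\to\zeta^{N-r}(\zeta^r+c_0)\quad\text{as }b\to\infty.$$

Since $r\ge3$, the limit has a root with positive real part. So does $\chi$ for large $b$. ■

*Remark 6:* On a connected undirected graph, (2) with $A\equiv\mathcal L$ converges for convex local costs [3, Theorem 4.1]. If the root is not adjacent to all other nodes, Theorem 6 shows that raising the tree gains can destroy this convergence.

## VI. An Illustrative Example

Consider three agents, with edges $e_{12},e_{13},e_{23}$ of weight 1 and $e_{31}$ of weight 2. The digraph is balanced, and

$$\mathcal L=\mathcal C=\begin{pmatrix}2&0&-2\\-1&1&0\\-1&-1&2\end{pmatrix}.$$

Take $\gamma_1=1$ and $h=(1,61,1)^T$. The costs (8) on $\mathbb R^6$ are the strongly convex functions

$$f_1(z)=f_3(z)=\tfrac{21}2\|z\|^2-20\rho(z),\qquad f_2(z)=\tfrac{21}2\|z\|^2+40\rho(z).$$

We compare three algorithms from the initial condition $\binom{X(0)}{Y(0)}=\theta Z_0$, where $Z_0$ is a fixed nonsingular matrix and $\theta>0$.

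*No adaptation.* Near $X=0$, each coordinate obeys a linear system with characteristic polynomial

$$\zeta\,(\zeta^5+68\zeta^4+392\zeta^3+1208\zeta^2+1399\zeta+756).$$

The quintic is Hurwitz by the Routh test, and the simple zero root corresponds to a common shift of the $y_i$. The estimates therefore converge to $z^*$ for small $\theta$.

*Adaptation along the DST $\{e_{12},e_{13}\}$.* Here

$$\chi(\zeta)=(\zeta+1)(\zeta+2)(\zeta+3)+120=(\zeta+7)(\zeta^2-\zeta+18),$$

so Theorem 6 provides a threshold $a_0$. The law (11) reduces to $\dot a_i=\gamma_2\|\mu_i\|^2$ with $a_i(0)=1$, so both gains are nondecreasing.

Nonnegative gains cannot increase the largest of the norms $\|x_i\|$, and they do not enter the equation for $x_i+y_i$. Hence $\max_i\max\{\|x_i\|,\|x_i+y_i\|\}$ grows at most exponentially, at a rate independent of the gains. The solution is thus global, and $X,Y=O(\theta)$ on $[0,1]$.

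Suppose that $a_i(1)\le a_0$. Then $\dot\mu_i=O(\theta)$ on $[0,1]$. Since the rows of $Z_0$ are distinct, $\|\mu_i(0)\|$ is a positive multiple of $\theta$. Hence $\|\mu_i\|\ge\|\mu_i(0)\|/2$ on an interval whose length is independent of $\theta$ and $\gamma_2$. This gives $a_i(1)\ge c\gamma_2\theta^2$ for a constant $c>0$.

When $\gamma_2\theta^2$ is large, both gains must therefore exceed $a_0$, and the estimates fail to converge to $z^*$. Taking $\gamma_2$ large, this includes initial conditions from which the nonadaptive algorithm converges.

*Adaptation along the cycle $\{e_{12},e_{23},e_{31}\}$.* By Theorem 1, the law (4) drives all estimates to $z^*$, with convergent gains, from every initial condition. By Corollary 1, no set of two edges is sufficient.

## VII. Conclusions

For the dynamics (2) with Lipschitz gradients, a set of adaptive edges is sufficient in the sense of Definition 1 exactly when it forms a strongly connected spanning subgraph. On such a subgraph, a local law that balances the gains as they grow achieves convergence. A directed spanning tree is never sufficient.

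Two questions remain. The general necessity proof uses a dimension that depends only on $N$ but is obtained by compactness, so the characterization in a fixed small dimension is not settled here. It is also open which edge sets are sufficient when all local costs are convex, since Theorem 6 excludes only large tree gains.

## Appendix: Proof of Lemma 3

The idea is to show that a limit of the normalized determinant polynomials is affine, and then to recover the inverse matrix from its principal minors. The second step is an asymptotic rank-one version of the classical relation between principal minors and diagonal similarity [18].

Let $h^1,h^2,\dots$ be dense in the half-space $\mathbf 1^Th>0$. If the lemma is false, then for each $k$ there is $M_k$ that satisfies the hypotheses for $\mathcal H=\{h^1,\dots,h^k\}$ and violates the conclusion. The polynomial

$$\Phi_k(h)=\det(M_k+\operatorname{diag}(h))$$

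is nonzero and has degree at most one in each variable. Divide it by the Euclidean norm of its coefficient vector, and pass to a subsequence along which the normalized polynomials converge to some $\Phi\ne0$. By density, $\Phi\ge0$ on $\mathbf 1^Th\ge0$. Also, $\Phi(-\mathbf 1)=0$ because $M_k\mathbf 1=\mathbf 1$.

Suppose that $\Phi$ contains a monomial $c_S\prod_{i\in S}h_i$ with $c_S\ne0$ and $|S|\ge2$. Choose $h$ supported on $S$, with one entry equal to $-\operatorname{sgn}(c_S)$ and the others equal to 2. Then $\mathbf 1^Th>0$, but $\Phi(th)$ has a negative leading coefficient in $t$. This is impossible, so $\Phi$ is affine.

Since $\Phi\ge0$ on $\mathbf 1^\perp$, its linear part is a multiple of $\mathbf 1^Th$. Together with $\Phi(-\mathbf 1)=0$, this gives

$$\Phi(h)=\Phi(0)\,(1+\mathbf 1^Th/N),\qquad\Phi(0)\ne0.$$

Hence $M_k$ is invertible for large $k$, and, coefficient by coefficient,

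$$\det\big(I+M_k^{-1}\operatorname{diag}(h)\big)=\frac{\Phi_k(h)}{\Phi_k(0)}\to1+\frac{\mathbf 1^Th}N.$$

The coefficients on the left are the principal minors of $M_k^{-1}$. Write $K=NM_k^{-1}$, omitting the index $k$. The minors of orders one and two give

$$K_{ii}\to1,\qquad K_{ij}K_{ji}\to1.\tag{13}$$

For distinct $i,j,l$, the minor of order three then gives

$$K_{ij}K_{jl}K_{li}+K_{il}K_{lj}K_{ji}\to2.$$

By (13), the product of these two terms tends to 1. Each term therefore tends to 1.

Set $v_1=1$ and $v_i=K_{1i}$ for $i\ne1$. These numbers are nonzero for large $k$. Define $\hat K_{ij}=v_iK_{ij}/v_j$. If $i=j$ or $1\in\{i,j\}$, then $\hat K_{ij}\to1$ by (13). Otherwise,

$$\hat K_{ij}=\frac{K_{1i}K_{ij}K_{j1}}{K_{1j}K_{j1}}\to1.$$

Thus $\hat K\to NJ$. From $K\mathbf 1=N\mathbf 1$ we get $\hat Kv=Nv$. Every limit point of $v/\|v\|$ is therefore fixed by $J$, and equals $\pm\mathbf 1/\sqrt N$. It follows that $v_i/v_j\to1$, and so $K_{ij}\to1$ for all $i,j$. Hence $M_k^{-1}\to J$, contradicting the choice of $M_k$. ■
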